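# Sample Complexity for Sparse Classification from Quantized Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many examples are needed to find the support of a $d$-sparse vector in $\mathbb R^D$ from noisy signs of i.i.d. Gaussian measurements, when each labeled example is first compressed to $b\ge1$ bits per feature. We assume that $d$ exceeds an absolute constant and that $d\log_2(2K)\le\sqrt D$, where $K$ bounds the dynamic range. If $d$ is also at least a constant multiple of $\log(2K)$, the sample complexity, optimized over all non-interactive encoders and all decoders, is of order $(2^{-b}K^2d+Kd+K\sqrt{d/\mathrm{SNR}}+1/\mathrm{SNR})\log D$. In this regime the passive algorithm of Gupta, Nowak and Recht is optimal at one bit per feature, including its quadratic dependence on $K$. For smaller $d$ a second regime appears: when $\mathrm{SNR}\ge1/d$ and $b\le\log_2K$, compression costs a factor of order $\min\{2^{-b}K,(b^{-1}\log_2K)^{\Theta(d)}\}$. With feedback to the encoder, one bit per feature costs only a constant factor.**

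## I. Introduction

Gupta, Nowak and Recht [1] showed that thresholding a correlation recovers the support of a sparse linear classifier from $O((K^2d+\mathrm{SNR}^{-1})\log D)$ Gaussian examples. They identified the factor $K^2$ as the weakness of this method. The method also has an unusual strength: it reads only the *sign* of each feature, so an example can be stored or transmitted in $D$ bits. Later methods have a better dependence on accuracy or dynamic range [2]–[5], but they use real-valued features. This raises the question of whether the factor $K^2$ comes from the algorithm or from the bit budget.

In this paper we show that it comes from the bit budget, provided $\log(2K)\lesssim d\le\sqrt D/\log_2(2K)$. No way of summarizing each example in one bit per feature does better, even if the summary depends jointly on all the features and on the label. Up to constants, each further bit per feature halves the sample size, until the uncompressed rate is reached. We also bound the sample complexity on both sides for smaller $d$, where the quadratic dependence can be beaten.

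The closest lower bounds concern estimation under communication constraints. For models with sub-Gaussian scores, the Fisher information bound of [6] shows a loss only below one bit per coordinate. The gap between interactive and non-interactive sparse mean estimation in [7] also closes at that rate. Dagan and Feldman [8] prove that interaction is necessary for learning large-margin halfspaces, using specially constructed distributions and messages much shorter than the dimension. Our bound holds for Gaussian features and for messages longer than the dimension. On the algorithmic side, regression from one-bit data is studied in [9], and the error of random spherical codes is compared with Gaussian noise in [10].

## II. Main Results

An example is a pair $(\mathbf x,y)$ with

$$y=\operatorname{sgn}(\langle\alpha,\mathbf x\rangle+n),\qquad \mathbf x\sim N(0,I_D),\quad n\sim N(0,1), \tag{1}$$

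where $\mathbf x$ and $n$ are independent. The unknown $\alpha$ has exactly $d$ nonzero entries. Their magnitudes are at least $\mu=\sqrt{\mathrm{SNR}}$, and the ratio of the largest to the smallest is at most $K$. The parameters $d,K,\mathrm{SNR}$ are known.

A *$b$-bit scheme* maps the $i$th of $m$ independent examples to a message $f_i(\mathbf x_i,y_i)$ taking at most $2^{bD+1}$ values. A decoder estimates the support from the messages alone. The maps $f_i$ are arbitrary measurable functions. The encoders and decoder may share randomness that is independent of the examples. Let $m_b(\delta)$ be the least $m$ for which some scheme recovers the support with probability at least $1-\delta$ for every admissible $\alpha$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants. Logarithms are natural unless a base is shown. Throughout, $b\ge1$, $0<\delta\le1/3$, and

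$$d\ge d_0,\qquad d\log_2(2K)\le\sqrt D, \tag{2}$$

where $d_0$ is a sufficiently large absolute constant. Define

$$K_*=K\min\{1,\sqrt{d\,\mathrm{SNR}}\},\qquad M=\frac{K^2d}{K_*}+\frac1{\mathrm{SNR}}.$$

Thus $M\asymp Kd+K\sqrt{d/\mathrm{SNR}}+1/\mathrm{SNR}$. The cost of compression is described by

$$\Lambda_\kappa(R)=\begin{cases}1,&R\le2^b,\\ \min\left\{\dfrac R{2^b},\left(\dfrac{\log_2R}{b}\right)^{\kappa}\right\},&R>2^b.\end{cases}$$

**Theorem 1.** *There is an absolute constant $c_1>0$ such that, under (2),*

$$M\,\Lambda_{c_1d}(K_*)\log D\ \lesssim\ m_b(1/3)\ \lesssim\ M\,\Lambda_{d+1}(K_*)\log D. \tag{3}$$

*If also $d\ge C\log(2K)$ for a sufficiently large absolute constant $C$, then*

$$m_b(1/3)\asymp\left(\frac{K^2d}{2^b}+Kd+K\sqrt{\frac d{\mathrm{SNR}}}+\frac1{\mathrm{SNR}}\right)\log D. \tag{4}$$

At one bit per feature we also obtain the dependence on the error probability. It matches the bound of [1] in all five parameters.

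**Theorem 2.** *Assume (2), $K\ge2$ and $d\ge C\log(2K)$. Then*

$$m_1(\delta)\asymp(K^2d+\mathrm{SNR}^{-1})\log(D/\delta).$$

The loss disappears if $f_i$ may depend on earlier messages, although the examples remain passive.

**Theorem 3.** *Assume (2) and let $\delta=1/3$. The sample complexity with uncompressed examples is of order $M\log D$. The same order is attained with $b=1$ and $O(\log(2K))$ rounds of feedback to the encoder.*

Two elementary facts will be used repeatedly. First,

$$K_*\ge1\quad\Longrightarrow\quad \mu^{-1}\le K\sqrt d\ \text{ and }\ M\le2K^2d/K_*. \tag{5}$$

Second, $\log(L/b)\ge(L-b)/L$ for $L\ge b$, so

$$\kappa\ge\log R\quad\Longrightarrow\quad\Lambda_\kappa(R)=\max\{1,R/2^b\}. \tag{6}$$

These facts show that (4) follows from (3). Section III proves the lower bounds, and Section IV gives the algorithms.

## III. Lower Bound

We first describe the argument informally. The hard vectors have two groups of strong coordinates and one group of weak coordinates. The first strong group acts as a random threshold, and the weak group shifts that threshold slightly. A message can reveal the shift only if it locates the contribution of the second strong group precisely. Since this group is placed at random, the encoder does not know where to spend its bits.

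### A. Shifting a Threshold

The first lemma bounds the effect of a shift by an energy integral. It is related to regularity estimates for square roots [11], and uses the monotonicity of a distribution function.

**Lemma 1.** *Let $U$ have distribution function $F$ and characteristic function $\varphi$. For $h>0$ put*

$$\mathcal E=\int\frac{\omega^2|\varphi(\omega)|^2}{(1+h^2\omega^2)^2}\,d\omega.$$

*Then, for every real $u$,*

$$\int\left(\sqrt{F(\theta+hu)}-\sqrt{F(\theta)}\right)^2d\theta\lesssim h^2(1+u^2)\,\mathcal E^{1/3}.$$

*Proof:* By translation we may assume $u\ge0$. Add to $U$ two independent variables uniform on $[-h/2,h/2]$. Let $H$ and $p$ be the distribution function and density of the sum. Then $p$ is Lipschitz and vanishes at infinity, and Plancherel's theorem gives $\|p'\|_2^2\lesssim\mathcal E$. By Cauchy–Schwarz,

$$p(\theta)^{3/2}=\frac32\int_{-\infty}^\theta p^{1/2}p'\le\frac32H(\theta)^{1/2}\|p'\|_2.$$

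Hence $p\lesssim H^{1/3}\mathcal E^{1/3}$. Integrating over $\{H>0\}$,

$$\int\frac{p^2}H\lesssim\mathcal E^{1/3}\int pH^{-2/3}=3\mathcal E^{1/3}.$$

Since $H(\theta-h)\le F(\theta)\le H(\theta+h)$, we have

$$0\le\sqrt{F(\theta+hu)}-\sqrt{F(\theta)}\le\int_{\theta-h}^{\theta+hu+h}\frac p{2\sqrt H}.$$

By Cauchy–Schwarz and Fubini, the integral in the lemma is at most $h^2(u+2)^2\int p^2/(4H)$. ∎

### B. Two Points in the Same Cell

An encoder partitions the feature space into cells. We next show that two points in one cell are rarely close on a random small set of coordinates, whatever the shapes of the cells.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and fix a partition into at most $2^{(b+2)N}$ cells. Draw $\mathbf x\sim\gamma$, and then draw $\mathbf x'$ from $\gamma$ conditioned on the cell of $\mathbf x$. Let $T$ be an independent uniform $k$-subset of the coordinates. Set

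$$\mathbf w=\mathbf x-\mathbf x',\qquad\Delta=\|\mathbf w_T\|_2/\sqrt k.$$

**Lemma 2.** *There is an absolute constant $c_0>0$ such that, if $R>2^b$ and $N\ge4\log_2R$, then*

$$\mathbb E\left[\min\{R,1/\Delta\}^3\right]\lesssim\left(R/\Lambda_{c_0k}(R)\right)^3.$$

*Proof:* Let $E$ be an event concerning $(\mathbf x,\mathbf x')$, with sections $E_{\mathbf x}$. Summing over cells $B$ of positive measure gives

$$\mathbb P(E)\le\sum_B\int_B\frac{\gamma(E_{\mathbf x})}{\gamma(B)}\,d\gamma(\mathbf x)\le2^{(b+2)N}\sup_{\mathbf x}\gamma(E_{\mathbf x}). \tag{7}$$

We claim that, for every real $\ell\ge b+16$ and $\epsilon=2^{-\ell}$,

$$\mathbb P(\Delta\le\epsilon)\le2^{-N}+(b/\ell)^{4c_0k}. \tag{8}$$

*Case I: $\ell\le1600b$.* Let $v_i=\min\{\ell,\log_2^+(|w_i|/\epsilon)\}$. For fixed $x_i$ and a standard Gaussian $x_i'$,

$$\mathbb E\,4^{-v_i}\le\epsilon^2+\frac1{\sqrt{2\pi}}\int\min\{1,\epsilon^2/w^2\}\,dw\le2\epsilon.$$

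Put $u=(\ell-b-4)/2\ge6$. Markov's inequality and (7) give

$$\mathbb P\Big(\sum_iv_i\le uN\Big)\le\left(2^{b+2}\cdot2\epsilon\cdot4^u\right)^N=2^{-N}.$$

Fix a pair $(\mathbf x,\mathbf x')$ outside this event. Since $v_i\le|w_i|/\epsilon$, the event $\Delta\le\epsilon$ forces the average of $v_i$ over $T$ to be at most $1$. This is less than half its mean. The $v_i$ lie in $[0,\ell]$, and Chernoff's bound is valid for sampling without replacement [12]. The probability over $T$ is therefore at most $\exp(-ku/(8\ell))$. Finally,

$$\frac u\ell\ge\frac{3(\ell-b)}{8\ell}\gtrsim\frac\ell b-1\ge\log\frac\ell b,$$

which proves (8) in this case.

*Case II: $\ell>1600b$.* Call $i$ close if $|w_i|\le2\epsilon$. For fixed $x_i$, this event has Gaussian measure at most $2^{1-\ell}$. Put $\eta=(b+4)/(\ell-1)\le10b/\ell$. By (7), the probability that at least $\eta N$ coordinates are close is at most

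$$2^{(b+2)N}\,2^N\,2^{(1-\ell)\eta N}=2^{-N}.$$

If $\Delta\le\epsilon$, at least half the coordinates of $T$ are close. Outside the exceptional event, this has probability at most

$$2^k\eta^{k/2}\le(40b/\ell)^{k/2}\le(b/\ell)^{k/4}.$$

This completes the proof of (8).

Now let $L=\log_2R$ and

$$G=R/\Lambda_{c_0k}(R)=\max\{2^b,\ 2^L(b/L)^{c_0k}\}.$$

The function $\ell\mapsto2^\ell(b/\ell)^{c_0k}$ is log-convex, so it is at most $G$ on $[b,L]$. Also $2^{-N}\le R^{-4}$. Thus (8) gives

$$\mathbb P(\min\{R,1/\Delta\}\ge t)\le2(G/t)^4\qquad\text{for all }t\ge2^{16}G.$$

Integrating against $3t^2\,dt$ proves the lemma. ∎

### C. The Information in One Message

Suppose $K\ge2$. Put $\tau=K\mu$ and $k=\lfloor d/3\rfloor$, and let $s\in\{1,k\}$. Fix a set $T_0$ of $d-k-s\ge k$ coordinates. Choose disjoint sets $T$ and $S$ outside $T_0$, uniformly at random, with $|T|=k$ and $|S|=s$.

Let $\beta$ vanish outside $T_0\cup T$. Its other entries are independent, each equal to $3\tau/4$ plus a sum of four independent uniform variables on $[-\tau/16,\tau/16]$. The vector

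$$\alpha=\beta+\mu\mathbf 1_S$$

is admissible, since its nonzero entries lie in $[\mu,K\mu]$. We use the inequalities $(\sin u/u)^2\le(1+u^2/3)^{-1}$ and $\prod_i(1+a_i)\ge1+\sum_ia_i$ for $a_i\ge0$. Given $T$, they show that every fixed $\mathbf w$ supported on $T_0\cup T$ satisfies

$$\left|\mathbb E\,e^{\mathrm i\omega\langle\beta,\mathbf w\rangle}\right|\le\left(1+c\,\tau^2\omega^2\|\mathbf w\|_2^2\right)^{-2} \tag{9}$$

for an absolute constant $c>0$.

Fix a deterministic encoder $f$, and let $P_\alpha$ be the law of its message. Put $h=\mu\sqrt s$. Let $Q_\beta$ be the law of the message when the label is instead

$$\operatorname{sgn}(\langle\beta,\mathbf x\rangle+n+hW),$$

with $W$ an independent standard Gaussian. Given $\beta$, this law does not depend on $S$.

**Lemma 3.** *If $\tau\sqrt k/\max\{1,h\}\le R\le K\sqrt d$, then, with $c_1=c_0/4$,*

$$\mathbb E\,\mathrm{KL}(P_\alpha\|Q_\beta)\lesssim\frac s{K^2d}\cdot\frac R{\Lambda_{c_1d}(R)}.$$

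*For an uncompressed example the same bound holds with $\Lambda$ replaced by $1$.*

*Proof:* Append $y$ and $\mathbf z=\mathbf x_{T_0\cup S}$ to the message. This cannot decrease the divergence, and $\mathbf z$ has the same law in both models. For fixed $S,\mathbf z,y$, the encoder partitions the space of the remaining $N\ge D-d$ coordinates into at most $2^{bD+1}$ cells. This partition does not depend on $T$ or $\beta$. Given $S$ and $\mathbf z$, the set $T$ is a uniform $k$-subset of these $N$ coordinates.

Write

$$\theta=\langle\beta_{T_0},\mathbf x_{T_0}\rangle,\qquad Z=s^{-1/2}\sum_{j\in S}x_j,\qquad U=\langle\beta_T,\mathbf x_T\rangle+n.$$

For a cell $B$, let $F_B$ be the distribution function of $-yU$ when the remaining coordinates have law $\gamma(\cdot\mid B)$. Given $\mathbf z$ and this cell, the probabilities of the label $y$ in the two models are

$$p=F_B(y\theta+hyZ),\qquad q=\mathbb E_WF_B(y\theta+hW).$$

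With $\psi(p,q)=p\log(p/q)-p+q\ge0$, the enlarged divergence equals

$$\mathbb E_{\mathbf z}\sum_{y=\pm1}\sum_B\gamma(B)\,\psi(p,q). \tag{10}$$

We use the standard comparison (see, e.g., [13])

$$\psi(p,q)\lesssim\left(1+\log^+(p/q)\right)(\sqrt p-\sqrt q)^2.$$

It holds because $(r\log r-r+1)/(\sqrt r-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log r$. Monotonicity of $F_B$ gives $q\ge p\,\mathbb P_W(W\ge yZ)$, so $\log^+(p/q)\lesssim1+Z^2$. Since $(\sqrt p-\sqrt q)^2$ is convex in $q$,

$$\psi(p,q)\lesssim(1+Z^2)\,\mathbb E_W\left(\sqrt{F_B(y\theta+hyZ)}-\sqrt{F_B(y\theta+hW)}\right)^2.$$

Now average over $\beta_{T_0}$, on which $F_B$ does not depend. By (9) and Fourier inversion, the density of $\theta$ is $O(1/(\tau\|\mathbf x_{T_0}\|_2))$. Lemma 1 therefore gives

$$\mathbb E_{\beta_{T_0}}\psi(p,q)\lesssim\frac{h^2(1+Z^2)^2}{\tau\|\mathbf x_{T_0}\|_2}\,\mathcal E_B^{1/3}, \tag{11}$$

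where $\mathcal E_B$ is the energy associated with $F_B$.

We average this energy over directions, as in Kaufman's proof of the projection theorem [14]. If $\mathbf w$ is the difference of two independent draws from $\gamma(\cdot\mid B)$, the characteristic function of $F_B$ satisfies

$$|\varphi_B(\omega)|^2=e^{-\omega^2}\,\mathbb E_{\mathbf w}e^{\mathrm i\omega\langle\beta_T,\mathbf w_T\rangle}.$$

Choosing $B$ with probability $\gamma(B)$ produces the pair of Lemma 2. By (9),

$$\begin{aligned}
\mathbb E_{T,\beta_T}\sum_B\gamma(B)\mathcal E_B
&\le\mathbb E\int\frac{\omega^2e^{-\omega^2}\,d\omega}{(1+h^2\omega^2)^2(1+c\tau^2k\Delta^2\omega^2)^2}\\
&\lesssim\mathbb E\min\{1,\ h^{-3},\ (\tau\sqrt k\,\Delta)^{-3}\}\\
&\le(\tau\sqrt k)^{-3}\,\mathbb E\left[\min\{R,1/\Delta\}^3\right].
\end{aligned}$$

If $R\le2^b$, the last expectation is at most $R^3$. This also covers an uncompressed example, where we condition on all the coordinates and take $\Delta=0$. Otherwise $b<\log_2(K\sqrt d)$, and (2) gives $bD+1\le(b+2)N$ and $N\ge4\log_2R$. Lemma 2 then applies. In either case, Jensen's inequality and $k\ge d/4$ yield

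$$\mathbb E_{T,\beta_T}\sum_B\gamma(B)\mathcal E_B^{1/3}\lesssim\frac1{\tau\sqrt k}\cdot\frac R{\Lambda_{c_1d}(R)},$$

uniformly in $S,\mathbf z,y$.

Finally, $Z$ is a standard Gaussian independent of $\mathbf x_{T_0}$, and $\mathbb E\|\mathbf x_{T_0}\|_2^{-1}\lesssim k^{-1/2}$. Substituting in (10) and (11) proves the lemma, since $h^2/(\tau^2k)\asymp s/(K^2d)$. ∎

### D. From One Message to Support Recovery

We condition on the shared randomness throughout, so the encoders are deterministic and the messages are independent given $\alpha$.

First take $\alpha=\mu\mathbf 1_S$ with $S$ a uniform $d$-subset. Even an uncompressed example carries at most $\min\{\log2,d\mu^2/2\}$ nats about $S$. The second bound follows by comparing $N(\langle\alpha,\mathbf x\rangle,1)$ with $N(0,1)$. Since $\log\binom Dd\ge\frac d2\log D$, Fano's inequality gives the standard bound

$$m\gtrsim(d+\mathrm{SNR}^{-1})\log D. \tag{12}$$

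If $K<2$, then $\Lambda_{c_1d}(K_*)=1$ and $M\lesssim d+\mathrm{SNR}^{-1}$, so (12) suffices.

If $K\ge2$, apply Lemma 3 with $s=k$ and $R=K_*$. It gives

$$I(S;\text{messages}\mid\beta)\le\sum_{i=1}^m\mathbb E\,\mathrm{KL}(P^{(i)}_\alpha\|Q^{(i)}_\beta)\lesssim\frac{mK_*}{K^2\Lambda_{c_1d}(K_*)}.$$

Given $\beta$, the set $S$ is uniform on a family whose log-cardinality is at least $\frac k2\log D$. By Fano's inequality,

$$m\gtrsim\frac{K^2d}{K_*}\,\Lambda_{c_1d}(K_*)\log D.$$

Together with (5) and (12), this proves the lower bound in Theorem 1. The uncompressed case of Lemma 3 gives the lower bound in Theorem 3 in the same way.

For Theorem 2, the case $\delta\ge1/D$ follows from (4), so assume $\delta<1/D$. Apply Lemma 3 with $s=1$ and $R=K\sqrt d$. For $C$ large, $c_1d\ge\log R$. By (6), the expected divergence of each message is then $O(1/(K^2d))$.

Given $\beta$, choose distinct $j,j'$ uniformly outside its support, and compare $\beta+\mu\mathbf e_j$ with $\beta+\mu\mathbf e_{j'}$. Let $P_i,P_i'$ be the two laws of message $i$, and put $H_i^2=\sum(\sqrt{P_i}-\sqrt{P_i'})^2$. Squared Hellinger distance is at most KL divergence, so the triangle inequality through $Q_\beta^{(i)}$ gives $\mathbb EH_i^2\lesssim1/(K^2d)$.

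With the same $(\mathbf x,n)$, the two labels are signs of positively correlated Gaussians, so they agree with probability at least $1/2$. The affinity $1-H_i^2/2$ is therefore at least $1/2$, and hence at least $e^{-H_i^2}$. The two errors of any test sum to at least half the squared affinity [15, Ch. 2]. Multiplying affinities and applying Jensen's inequality, we obtain

$$2\delta\ge\tfrac12\,\mathbb E\exp\Big(-2\sum_iH_i^2\Big)\ge\tfrac12\exp\left(-O\!\left(\frac m{K^2d}\right)\right).$$

The divergence between the two laws of an uncompressed example is also at most $\mu^2$. The Bretagnolle–Huber inequality [15, Ch. 2] then gives $2\delta\ge\frac12e^{-m\mu^2}$. These two bounds prove the lower bound in Theorem 2.

## IV. Encoding and Decoding Algorithms

For jointly Gaussian standard variables with correlation $r$, the signs differ with probability $\arccos(r)/\pi$, and their product has mean $\frac2\pi\arcsin r$.

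The algorithm of [1] averages $y\operatorname{sgn}(x_j)$. Its mean is zero off the support, and has magnitude at least $\frac2\pi(K^2d+\mathrm{SNR}^{-1})^{-1/2}$ on it. Hoeffding's inequality gives

$$m_1(\delta)\lesssim(K^2d+\mathrm{SNR}^{-1})\log(D/\delta). \tag{13}$$

This is the upper bound in Theorem 2. It also proves the other upper bounds when $K_*\le2^8$. From now on, assume $L:=\log_2K_*>8$. By discarding bits, we may also assume $b\le L$.

Our encoder describes a random subset of the coordinates to a chosen precision. Our decoder works in stages. It subtracts the label predicted by its current estimate before correlating, which reduces the variance. This is a sample-splitting variant of binary iterative hard thresholding [2], [5], applied to the statistic of [1].

### A. Encoding the Features

Fix a precision $\ell$ with $\max\{b,8\}\le\ell\le L$. Put $\sigma=2^{8-\ell}\le1$ and $D'=\lfloor bD/\ell\rfloor$. For each example, use shared randomness to select a uniform set $J$ of $D'$ coordinates. We apply a known randomized quantizer whose error is exactly Gaussian [16], [17], truncated to a fixed message length.

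**Lemma 4.** *There is a $b$-bit encoder that sends either an erasure symbol or the pair $(y,\hat{\mathbf x}_J)$. Here $\hat{\mathbf x}=\mathbf x+\sigma\mathbf g$, and $\mathbf g\sim N(0,I_D)$ is independent of $(\mathbf x,n,J)$. Given $J$, the erasure probability is at most $3e^{-D'}$.*

*Proof:* For each $j$, let $\zeta_j$ be the length of an independent standard Gaussian vector in $\mathbb R^3$. Partition the line into intervals of length $2\sigma\zeta_j$, with an independent uniform offset. These partitions are shared with the decoder. Let $\hat x_j$ be the midpoint of the interval containing $x_j$.

Given $\mathbf x$ and $\zeta_j$, the error is uniform on $[-\sigma\zeta_j,\sigma\zeta_j]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence, given $\mathbf x$, the errors are independent $N(0,\sigma^2)$ variables.

The number of product cells in $\mathbb R^J$ that meet the $\ell_1$ ball of radius $3D'$ is at most

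$$e^{3D'}\prod_{j\in J}\sum_Ie^{-\operatorname{dist}(0,I)}\le e^{3D'}\prod_{j\in J}\left(3+\frac1{\sigma\zeta_j}\right),$$

where $I$ ranges over the intervals for coordinate $j$. Since $\mathbb E\zeta_j^{-1}=\sqrt{2/\pi}<1$, the expected number is at most $(4e^3/\sigma)^{D'}\le e^{-D'}2^{bD}$.

Declare an erasure if this number exceeds $2^{bD-1}$, or if $\|\mathbf x_J\|_1>3D'$. By Markov's inequality, these events have probabilities at most $2e^{-D'}$ and $(2e^{1/2}e^{-3})^{D'}\le e^{-D'}$, respectively. Otherwise send $y$ and the index of the cell. There are at most $2^{bD}+1$ possible messages. ∎

### B. Corrected Correlation Algorithm

Let $\tilde{\mathbf x}=\hat{\mathbf x}/\sqrt{1+\sigma^2}$, a standard Gaussian vector. The label is the sign of a standard Gaussian whose covariance with $\tilde{\mathbf x}$ is

$$\rho=\frac\alpha{\sqrt{(1+\sigma^2)(1+\|\alpha\|_2^2)}}.$$

Let $\rho_{\min}$ be the smallest nonzero magnitude in $\rho$. For a unit vector $\mathbf v$, put $p(\mathbf v)=\mathbb P(y\ne\operatorname{sgn}\langle\mathbf v,\tilde{\mathbf x}\rangle)$. At the true direction this probability is

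$$p_0=\frac{\arccos\|\rho\|_2}\pi\le\frac12\sqrt{1-\|\rho\|_2^2}\le\frac12\left(\sigma+\frac1{\sqrt{1+\|\alpha\|_2^2}}\right).$$

Write $\alpha_{\min}\ge\mu$ for the smallest nonzero magnitude in $\alpha$. By (5), $\sqrt{1+\|\alpha\|_2^2}/\alpha_{\min}\le2K\sqrt d$. Consequently,

$$\frac{p_0}{\rho_{\min}^2}+\frac{\sqrt d}{\rho_{\min}}\le4\sigma K^2d+\frac{2K\sqrt d}\mu+2\sqrt2Kd\le M_\sigma, \tag{14}$$

where $M_\sigma=5K^2d(\sigma+1/K_*)$.

Let $q$ be the probability that $J$ contains a given set of $d+1$ coordinates. For a sufficiently large absolute constant $C_1$, set

$$t_0=\lceil\log_2(M_\sigma/d)\rceil,\qquad\delta_t=\delta\,2^{t-t_0-1},\qquad N_t=\left\lceil C_1q^{-1}2^td\log(2D/\delta_t)\right\rceil.$$

Suppose the current estimate is a unit vector $\mathbf v$ with at most $d$ nonzero entries. Let $q_j\ge q$ be the probability that $J\supseteq\operatorname{supp}(\mathbf v)\cup\{j\}$. Let $I_{ij}$ indicate that this inclusion holds for example $i$ and that the example is not erased. From $N_t$ fresh messages, the decoder can compute

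$$l_j=\frac2\pi\arcsin v_j+\frac1{N_t}\sum_{i=1}^{N_t}\frac{I_{ij}}{q_j}\left(y_i-\operatorname{sgn}\langle\mathbf v,\tilde{\mathbf x}_i\rangle\right)\operatorname{sgn}(\tilde x_{ij}). \tag{15}$$

The procedure is given in Figure 1.

> **initialize:** $\mathbf v=\mathbf e_1$.
>
> **for** $t=1,\dots,t_0$:
>
> 1. Compute (15) for every $j$, and set $\hat\rho_j=\sin(\pi l_j/2)$.
> 2. Form $\mathbf u$ by keeping the $d$ entries of $\hat\rho$ of largest magnitude.
> 3. Set $\mathbf v=\mathbf u/\|\mathbf u\|_2$, or $\mathbf v=\mathbf e_1$ if $\mathbf u=0$.
>
> **output:** the $d$ indices kept in the last stage.

Fig. 1. Corrected correlation algorithm.

**Lemma 5.** *The algorithm uses $O(q^{-1}M_\sigma\log(D/\delta))$ examples and recovers the support with probability at least $1-\delta$.*

*Proof:* Summing the $N_t$ gives the sample bound. We show by induction that, unless an earlier stage has failed, stage $t$ starts with

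$$p(\mathbf v)\le4p_0+2^{1-t}. \tag{16}$$

This is trivial for $t=1$.

Condition on the earlier stages. Without erasures, $l_j$ would have mean $\frac2\pi\arcsin\rho_j$. Erasures change the mean by at most $6e^{-D'}$. The summands in (15) are bounded by $2/q$ and have second moment at most $4p(\mathbf v)/q$. By Bernstein's inequality, with probability at least $1-\delta_t$, every $l_j$ is within

$$O\left(C_1^{-1/2}\right)\left(\sqrt{\frac{p(\mathbf v)}{2^td}}+\frac1{2^td}\right)$$

of its mean.

We have $2^{t_0}\le20K^2$, while (2) gives $D'\ge d^2\log_2(2K)-1$. For $d_0$ large, the bias is therefore an arbitrarily small multiple of $2^{-t_0}/\sqrt d$. Using (16) and the Lipschitz property of the sine, we may choose $C_1$ and $d_0$ so that

$$\|\hat\rho-\rho\|_\infty\le\epsilon_t:=\frac1{100}\left(\sqrt{\frac{p_0}{2^td}}+\frac1{2^t\sqrt d}\right).$$

Each kept entry has error at most $\epsilon_t$. If a support index $j$ is discarded, then an index outside the support is kept, so $|\rho_j|\le2\epsilon_t$. Hence $\|\mathbf u-\rho\|_2\le\sqrt{5d}\,\epsilon_t$.

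The new $\mathbf v$ is within $2\|\mathbf u-\rho\|_2/\|\rho\|_2$ of $\rho/\|\rho\|_2$. The angle between unit vectors is at most $\pi/2$ times their distance, so

$$p(\mathbf v)\le p_0+\sqrt{5d}\,\epsilon_t/\|\rho\|_2.$$

If $\|\rho\|_2\ge1/2$, this is at most $4p_0+2^{-t}$. Otherwise $p_0\ge1/3$, and the same bound is trivial. This proves (16) for the next stage.

The failure probabilities sum to at most $\delta$. At the last stage $2^{t_0}d\ge M_\sigma$, so (14) gives $\epsilon_{t_0}\le\rho_{\min}/50$. The $d$ largest entries of $\hat\rho$ then form exactly the support. ∎

### C. Choosing the Precision

There are two useful choices. The first describes every coordinate. If $b\ge8$, take $\ell=b$, so that $q=1$. Lemma 5 gives

$$m_b(\delta)\lesssim2^{-b}K^2d\log(D/\delta)\le M\,\frac{K_*}{2^b}\log(D/\delta).$$

If $b<8$, the same bound follows from (5) and (13).

The second choice describes fewer coordinates at precision $\ell=L$. Then $M_\sigma\lesssim M$, and

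$$q\ge\left(\frac bL-\frac{d+1}D\right)^{d+1}\ge\left(\frac bL\right)^{d+1}\left(1-\frac{(d+1)^2L}D\right)\ge\frac12\left(\frac bL\right)^{d+1}.$$

The last step uses $D\ge d^2L^2$ and $L>8$. Thus

$$m_b(\delta)\lesssim M\,(L/b)^{d+1}\log(D/\delta).$$

Taking the better of the two choices completes the proof of Theorem 1.

With feedback, the decoder announces $\mathbf v$ before each stage. The encoder sends the vector

$$\left(y-\operatorname{sgn}\langle\mathbf v,\mathbf x\rangle\right)\operatorname{sgn}(\mathbf x),$$

which takes only $2^D+1$ values. This implements (15) with $\sigma=0$, $q=1$ and no erasures. The proof of Lemma 5 applies unchanged. It gives $O(M\log(D/\delta))$ examples in $t_0\le\log_2(20K^2)$ stages, which completes the proof of Theorem 3.

## V. Discussion

Assume (2) and $\mathrm{SNR}\ge1/d$. When $d\ge C\log(2K)$, one bit per feature requires order $K^2d\log D$ examples without feedback, and order $Kd\log D$ with it. Without feedback, $\log_2K-O(1)$ bits per feature are necessary and sufficient to lose only a constant factor. In this regime the best encoder performs, up to constants, like Gaussian feature noise of standard deviation $2^{-b}$, as the analysis of random codes in [10] would suggest.

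That description fails for very sparse vectors. An encoder can then guess a set containing all the relevant coordinates and describe it accurately. For fixed $d\ge d_0$ and large $K$, still subject to (2), the one-bit sample complexity is $K(\log K)^{\Theta(d)}\log D$. Theorem 1 shows that guessing is optimal up to the constant in this exponent. We have not determined that constant.

The lower bounds concern i.i.d. Gaussian features and a fixed budget for each example. They do not apply to designed sensing matrices, which can remove the dependence on $K$ in the noiseless problem [18]. The compression bound also does not cover encoders that process many examples together. Budgets below one bit per feature, and the exact tradeoff between bits and rounds of feedback, are not settled here.
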